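# Multipliers versus Size in LMI Stability Tests for Neural Network Control Systems with Interval Matrix Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic stability under interval matrix uncertainty can be certified by an exponentially large vertex linear matrix inequality (LMI), or by a small relaxed LMI with extra decision variables, called multipliers. For neural network control systems, Zhang and Xu lowered the number of multipliers without losing any Lyapunov certificate. This work determines how far such a reduction can go. Let $h$ be the number of uncertain rows plus the number of uncertain columns. For each $k<h$, we construct a sound LMI with $k$ multipliers and $2^{h-k-1}$ blocks that accepts every certificate accepted by their relaxation. On an explicit system with fewer than $6h$ states, every sound LMI with $k$ multipliers that accepts these certificates has size at least $h\,2^{h-k-1}$, and the construction is within a factor 14 of this bound. We then allow the LMI to lose a factor $\alpha$ in the uncertainty radii. On a second explicit system with $n$ states, its size $N$ must satisfy $k+\ln(4N)\ge n/(192\alpha\ln^2(15\alpha))$. This is optimal up to a factor $O(\ln^2(15\alpha))$ and an additive $O(\ln n)$. Both lower bounds are unconditional and allow arbitrary real coefficients. They concern the set of accepted certificates rather than feasibility alone.

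## I. Introduction

Quadratic constraints reduce the stability analysis of a Neural Network Control System (NNCS) to an LMI in a Lyapunov matrix $P$ and a vector $\lambda$ of sector weights [2], [3]. When the plant matrices are known only up to intervals, this LMI must hold on a whole box. One can enumerate vertices of the box, which makes the LMI exponentially large. One can instead add multipliers, as in [4]–[6], which keeps it small.

Zhang and Xu [1] developed both approaches for NNCSs. They proved that their three relaxations, (LMI-I), (LMI-II) and (LMI-III), accept the same pairs $(P,\lambda)$, although the numbers of multipliers differ greatly. With $n$ states and $n_\phi$ neurons, (LMI-I) has $n(2n+n_\phi)$ multipliers and (LMI-II) has $3n+n_\phi$. This raises the question of whether a cleverer formulation could remove most of the remaining ones.

Earlier results do not answer this question. The matrix cube theorem [6] and its sharp form [7] measure the conservatism of one fixed relaxation. Reduced vertex sets are given in [5], and [8] combines them with slack variables. Kreinovich [9] showed that Rohn's set of $2^{2n-1}$ vertices of an interval matrix cannot be reduced, but that result concerns vertex tests only. Lower bounds on semidefinite lifts [10]–[12] leave the number of auxiliary variables free, so they cannot apply here: (LMI-II) is already a small lift. Kummer [13] bounds the size of LMIs without auxiliary variables for balls and certain cubic regions. To our knowledge, no lower bound relating multipliers to size was known for interval uncertainty.

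In this work we obtain such bounds for all sound LMIs that retain the certificates of [1], exactly or up to a factor in the radii. The contributions are as follows.

(i) We interpolate between the vertex and multiplier approaches, so that each multiplier halves the number of LMI blocks. At the small end, $2n+m$ multipliers suffice for a plant with $m$ inputs, whatever the size of the network (Theorem 1).

(ii) We prove that this exchange rate is optimal in the worst case, for every number $k<h$ of multipliers (Theorem 2).

(iii) We prove a nearly matching bound for LMIs that may lose a factor $\alpha$ in the radii (Theorem 3). For any fixed $\alpha$, an LMI of size $2^{o(n)}$ still needs $\Omega(n)$ multipliers in the worst case.

Section II states the problem. Section III gives the constructions and Section IV the lower bounds. Section V contains two examples, and Section VI concludes. A trace inequality is proved in the Appendix.

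*Notation:* $\mathbb S^d$ is the space of symmetric $d\times d$ matrices, $e_i$ is a standard basis vector, and $\mathbf 1$ is an all-ones vector or matrix. The symbols $|\cdot|$, $\le$ and the product $\circ$ act entrywise, and $\|\cdot\|$ is the Euclidean norm. The size of a system of LMIs is the sum of the orders of its blocks. For symmetric $C\ge0$ and $p>0$, let
$$\Lambda(C,p)=\operatorname{diag}\big((Cp)_i/p_i\big).$$
Since $2z_iz_j\le (p_j/p_i)z_i^2+(p_i/p_j)z_j^2$, we have $C\preceq\Lambda(C,p)$.

## II. Preliminary

### A. Problem statement

Consider the NNCS
$$x(t+1)=A_dx(t)+B_d\,\pi(x(t)),\qquad [A_d\ B_d]=[A_0\ B_0]+\Delta,\quad |\Delta|\le\rho E .$$
Here $x\in\mathbb R^n$, the matrix $E\in\mathbb R^{n\times(n+m)}$ of radii is nonnegative and nonzero, and $\rho>0$ is a scale. Let $r$ and $c$ be the numbers of nonzero rows and columns of $E$, and put $h=r+c\le 2n+m$.

The controller $\pi$ is a feedforward network with $\pi(0)=0$. If $w\in\mathbb R^{n_\phi}$ lists the deviations of the neuron outputs from equilibrium, then $\pi(x)=N_{uw}w$. The sector bounds on the neurons give a quadratic form in $(x,w)$ whose matrix $X(\lambda)$ is linear in $\lambda\in\mathbb R^{n_\phi}_{\ge0}$ [3].

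Let $\hat n=2n+n_\phi$. For $\eta=(x,w,y)\in\mathbb R^{\hat n}$, write $a=Py$ and $b=(x,N_{uw}w)$. The matrix $Z=Z(\lambda,P)$ of [1] is given by
$$\eta^\top Z\eta=(x,w)^\top X(\lambda)(x,w)-x^\top Px-y^\top Py+2a^\top[A_0\ B_0]\,b .$$

Let $\mathcal V(\rho)$ be the set of pairs $(P,\lambda)$ that satisfy (LMI-Vertex) of [1]. Maximizing over $\Delta$ shows that this condition reads
$$\eta^\top Z\eta+2\rho\,|a|^\top E\,|b|<0\quad\text{for all }\eta\ne0. \tag{1}$$

Let $\mathcal R(\rho)$ be the set of pairs that satisfy (LMI-II). By a Schur complement, this means that there are diagonal $S\succ0$ and $T$ with
$$\eta^\top(Z+T)\eta+a^\top S^{-1}a<0\ \ \text{for all }\eta\neq0,\qquad \rho^2\,\Theta^\top E^\top SE\,\Theta\prec T, \tag{2}$$
where $\Theta=\begin{bmatrix}I&0&0\\0&|N_{uw}|&0\end{bmatrix}$.

It is proved in [1] that $\mathcal R(\rho)\subseteq\mathcal V(\rho)$. It is also proved there that a pair in $\mathcal V(\rho)$ certifies robust local stability, provided it satisfies an ellipsoid containment constraint. That constraint is the same for all the conditions, so we omit it. It is vacuous in the systems used for our lower bounds.

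**Definition 1.** A *test* with $k$ multipliers and size $N$ is an affine map $L(P,\lambda,\mu)\in\mathbb S^N$ with $\mu\in\mathbb R^k$. It *accepts* the set
$$\mathcal K=\{(P,\lambda):\ \lambda\ge0,\ L(P,\lambda,\mu)\succ0\text{ for some }\mu\}.$$
The test is *sound* if $\mathcal K\subseteq\mathcal V(1)$. It has *loss at most* $\alpha\ge1$ if
$$\mathcal R(\alpha)\subseteq\mathcal K\subseteq\mathcal V(1).$$
It is *lossless* if this holds with $\alpha=1$.

Loss is thus measured against the relaxation of [1], not against the stronger vertex condition. The coefficients of $L$ may depend on the system in any way. With that freedom a question about feasibility alone would be trivial, since the answer could be built into $L$. The accepted set is also the object over which one optimizes a region of attraction or imposes further design constraints.

We address the following problem: *for a given loss, which pairs $(k,N)$ are achievable?*

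### B. Systems for the lower bounds

Let $d\ge r$ and $U=[I_r\ 0]\in\mathbb R^{r\times d}$. Let $E_0\in\mathbb R^{r\times d}$ be nonnegative with no zero row. The system $\mathcal S(E_0)$ has state $(x',x'')\in\mathbb R^d\times\mathbb R^r$ and dynamics
$$x'(t+1)=0,\qquad x''(t+1)=(U+\Delta_0)\,x'(t),\qquad |\Delta_0|\le\rho E_0 .$$
We take $B_d=0$ and one neuron with zero weights and biases, so $X(\lambda)$ is the form $-2\lambda w^2$. The lower bounds therefore hold already for linear interval systems.

**Lemma 1.** For $\mathcal S(E_0)$, let $P=\operatorname{diag}(H,I_r)$, $\lambda=1$ and $C_\rho=(U+\rho E_0)^\top(U+\rho E_0)$.

a) If $(P,\lambda)\in\mathcal V(\rho)$, then $x^\top Hx>|x|^\top C_\rho|x|$ for all nonzero $x\in\mathbb R^d$.

b) If $H\succ\Lambda(C_\rho,p)$ for some $p>0$, then $(P,\lambda)\in\mathcal R(\rho)$.

*Proof.* Absorb $\rho$ into $E_0$, and split $y=(y',y'')$ like the state.

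a) In (1), take $x'=x$ and $y''_i=\pm((U+E_0)|x|)_i$, with the sign of $x_i$. Set all other coordinates to zero.

b) Let $g=(U+E_0)p$ and $S''=\operatorname{diag}(g_i/(E_0p)_i)$. Put
$$T_0=\Lambda(E_0^\top S''E_0,p)=\operatorname{diag}\big((E_0^\top g)_j/p_j\big).$$
Take $S=\operatorname{diag}(\varepsilon^{-1}I_d,S'')$ and $T=\operatorname{diag}(T_0,0)+\varepsilon I$. The second condition in (2) holds. As $\varepsilon\to0$, the form in the first condition tends to
$$-x'^\top(H-T_0)x'-\|x''\|^2-2w^2-y'^\top Hy'+\sum_{i\le r}\Big(2y''_ix'_i-\frac{p_i}{g_i}\,y_i''^2\Big).$$
The maximum of the last sum over $y''$ is $\sum_{i\le r}(g_i/p_i)x_i'^2$. Adding this diagonal form to $T_0$ gives $\Lambda(C_\rho,p)$. The limit is therefore negative definite, and (2) holds for small $\varepsilon$. ∎

## III. Stability tests with few multipliers

We first move the multipliers of (LMI-II) from the neurons to the control inputs. The argument uses nonnegative matrices, in the spirit of [1, Proposition 2].

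**Lemma 2.** If $(P,\lambda)\in\mathcal R(\rho)$, there are diagonal matrices $S\succ0$ and $T'\in\mathbb S^{n+m}$ with
$$\eta^\top Z\eta+a^\top S^{-1}a+b^\top T'b<0\ \ \text{for all }\eta\ne0,\qquad \rho^2E^\top SE\prec T'. \tag{3}$$

*Proof.* Take $S,T$ from (2), and put $C=\rho^2E^\top SE+\varepsilon I$ and $\Theta_\varepsilon=\Theta+\varepsilon\mathbf 1$. For small $\varepsilon>0$ we have $\Theta_\varepsilon^\top C\Theta_\varepsilon\prec T$. The nonnegative matrix $M=T^{-1}\Theta_\varepsilon^\top C\Theta_\varepsilon$ then has spectral radius below 1. Hence $p=\sum_{j\ge0}M^j\mathbf 1>0$ satisfies $Mp\le p$.

Let $T'=\Lambda(C,\Theta_\varepsilon p)\succeq C$. Then
$$\Theta_\varepsilon^\top T'\Theta_\varepsilon p=\Theta_\varepsilon^\top C\Theta_\varepsilon p\le Tp,$$
so $\Theta_\varepsilon^\top T'\Theta_\varepsilon\preceq\Lambda(\Theta_\varepsilon^\top T'\Theta_\varepsilon,p)\preceq T$. Since $|b|\le\Theta_\varepsilon|\eta|$, we get $b^\top T'b\le\eta^\top T\eta$. ∎

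Now choose a set $\mathcal I$ of nonzero rows and a set $\mathcal J$ of nonzero columns of $E$, with $k$ elements in total.

- Each $i\in\mathcal I$ receives a multiplier $s_i$ and new coordinates $\zeta_i,\theta_i$. Put $\tilde a_i=s_i\theta_i$.
- Each $j\in\mathcal J$ receives a multiplier $t_j$ and a new coordinate $\tau_j$. Put $\tilde b_j=\tau_j$.
- Each other nonzero row or column receives a sign. Put $\tilde a_i=\sigma_ia_i$ and $\tilde b_j=\sigma'_jb_j$.

The remaining entries of $\tilde a$ and $\tilde b$ are zero.

> **(LMI-$k$)** For every choice of signs, the following form in $(\eta,\zeta,\theta,\tau)$ is negative definite:
> $$q=\eta^\top Z\eta+\sum_{i\in\mathcal I}\big(2\zeta_ia_i-s_i\zeta_i^2-s_i\theta_i^2\big)+\sum_{j\in\mathcal J}t_j\big(b_j^2-\tau_j^2\big)+2\tilde a^\top E\tilde b .$$

The coefficients of $q$ are affine in $(P,\lambda,s,t)$, so this is a test. For $k=0$ it is the sign-vertex reduction of [5].

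**Theorem 1.** For every NNCS and every $0\le k\le h$, (LMI-$k$) is lossless. It can be written with size at most $(\hat n+2k)\,2^{h-k-1}$ if $k<h$, and at most $\hat n+2h$ if $k=h$.

*Proof.* Reversing all signs has the same effect as replacing $(\theta,\tau)$ by $(-\theta,-\tau)$. One sign can therefore be fixed when $k<h$, which gives the size.

Suppose that (LMI-$k$) holds. Then $s_i>0$. Given $\eta\ne0$, take $\zeta_i=a_i/s_i$, $\theta_i=|a_i|/s_i$ and $\tau_j=|b_j|$, and use the signs of $a_i$ and $b_j$. Then $q=\eta^\top Z\eta+2|a|^\top E|b|$, so (1) holds with $\rho=1$.

Next, suppose that (3) holds with $\rho=1$, and read $s_i,t_j$ off the diagonals of $S,T'$. Since $E^\top SE\prec T'$, there is $\varepsilon>0$ with
$$2\tilde a^\top E\tilde b\le\tilde a^\top S^{-1}\tilde a+\tilde b^\top T'\tilde b-\varepsilon(\|\tilde a\|^2+\|\tilde b\|^2).$$
Consequently
$$q\le\eta^\top Z\eta+a^\top S^{-1}a+b^\top T'b-\sum_{i\in\mathcal I}s_i(\zeta_i-a_i/s_i)^2-\varepsilon(\|\tilde a\|^2+\|\tilde b\|^2).$$
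The right side is negative unless all coordinates vanish. By Lemma 2, the test accepts $\mathcal R(1)$. ∎

When a loss is allowed, either resource can be reduced. The next result uses two standard devices, Hadamard sign patterns and tied multipliers.

**Proposition 1.** Let $\alpha$ be a positive integer and $g=\lceil r/\alpha\rceil+\lceil c/\alpha\rceil$.

a) If $\alpha$ is a power of two, every NNCS has a test with loss at most $\alpha$, no multipliers, and size at most $\hat n(2\alpha)^g$.

b) If the nonzero entries of $E$ are equal and fill an $r\times c$ submatrix, there is a test with loss at most $\alpha$, $g$ multipliers, and size at most $\hat n+2h$.

*Proof.* Split the nonzero rows, and separately the nonzero columns, into groups of at most $\alpha$. This gives $g$ groups.

a) On each group, let the signs range over plus or minus the rows of a Hadamard matrix of order $\alpha$, truncated if necessary. Require
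$$\eta^\top Z\eta+2\alpha\,(\sigma\circ a)^\top E(\sigma'\circ b)<0\quad\text{for all }\eta\ne0$$
for these signs. This test accepts $\mathcal V(\alpha)\supseteq\mathcal R(\alpha)$.

For any vector $z$ on a group, some admissible $\sigma$ has $\sigma^\top z\ge\|z\|\ge\|z\|_1/\sqrt\alpha$. Hence the convex hull of the vectors $\sqrt\alpha\,\sigma$ contains the unit cube, and likewise for $\sigma'$. Bilinearity now gives (1) with $\rho=1$.

b) Use (LMI-$h$) with equal multipliers inside each group. This test is sound. If the common radius is $\epsilon$, the second condition in (3) at $\rho=\alpha$ says that
$$\alpha^2\epsilon^2\Big(\sum s_i\Big)\Big(\sum 1/t_j\Big)<1,$$
with sums over the nonzero rows and columns. Replace each $s_i$ by the maximum in its group and each $t_j$ by the minimum in its group. The first condition in (3) is preserved, and each sum grows by a factor of at most $\alpha$. So (3) holds at $\rho=1$ with tied multipliers, and the proof of Theorem 1 applies. ∎

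## IV. Lower bounds

### A. Structure of tests with few multipliers

Restrict a test to the pairs in Lemma 1. It becomes a pencil
$$L(H,\mu)=L_0+\Phi(H)+\Gamma(\mu)\in\mathbb S^N$$
with $\Phi$ and $\Gamma$ linear. Let $K$ be the set of $H\in\mathbb S^d$ such that $L(H,\mu)\succ0$ for some $\mu\in\mathbb R^k$.

The next result shows that $\Phi$ can be given a Gram form, at the cost of discarding the vectors in one subspace of dimension at most $3k$.

**Proposition 2.** Suppose that $K\supseteq\{H:H\succeq H_0\}$ for some $H_0$. Let $\Omega\subset\mathbb R^d$ be a finite set of nonzero, pairwise nonparallel vectors, and suppose that $x^\top Hx\ge\beta_x$ for all $H\in K$ and $x\in\Omega$.

Then there is a subspace $F\subseteq\mathbb R^d$ with $\dim F\le3k$ and the following property. If $\Omega'=\Omega\setminus F$ is nonempty, one can compress $L$ to a subspace $\mathcal W\subseteq\mathbb R^N$ and substitute $\mu\mapsto\mu+Y(H)$, with $Y$ linear, so that:

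a) For each $H$ in the closure of $K$, there is $\mu$ with $L(H,\mu)\succeq0$.

b) There are $W_x\succeq0$ and $\beta'_x\ge\beta_x$, for $x\in\Omega'$, such that $\sum_xW_x\succ0$ and
$$\operatorname{tr}\big(W_xL(H,\mu)\big)=x^\top Hx-\beta'_x\quad\text{for all }H,\mu. \tag{4}$$

c) There are linear maps $V_1,\dots,V_d:\mathcal W\to\mathbb R^N$ with $\Phi(H)=\sum_{i,j}H_{ij}V_i^\top V_j$. Moreover, for each $x\in\Omega'$ and $v\in\operatorname{ran}W_x$, there is $\omega\in\mathbb R^N$ with $V_iv=x_i\omega$ for all $i$.

*Proof.* The proof has three steps: i) we use duality to obtain positive semidefinite matrices with prescribed kernels; ii) we make them depend linearly on $H$; iii) we identify the resulting bilinear forms.

i) For $x\in\Omega$, the problem of minimizing $x^\top Hx$ subject to $L(H,\mu)\succeq0$ is strictly feasible and bounded below by $\beta_x$. Semidefinite duality gives $W_x\succeq0$ satisfying (4).

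Compress $L$ to the sum of the ranges of these matrices. Then $\bar W=\sum_{x\in\Omega}W_x$ is positive definite, and $\operatorname{tr}(\bar W\Gamma(\mu))=0$ for all $\mu$.

The cone $\{G+\Gamma(\mu):G\succeq0\}$ is now closed. Indeed, along a convergent sequence $\operatorname{tr}(\bar WG)$ is bounded, and hence so is $G$. This proves a).

For $\xi\in\mathbb R^d$ we have $H_0+t\xi\xi^\top\in K$ for all $t>0$. Dividing by $t$ and using closedness gives a vector $\mu(\xi)$ with
$$G(\xi):=\Phi(\xi\xi^\top)+\Gamma(\mu(\xi))\succeq0 .$$
By (4), $\operatorname{tr}(W_xG(\xi))=(\xi^\top x)^2$. Therefore
$$G(\xi)W_x=0\quad\text{whenever }\xi\perp x. \tag{5}$$

ii) Let $\mathcal Z_x=\{\mu:\Gamma(\mu)W_x=0\}$. We build sets $J_1,J_2,J_3\subseteq\Omega$ in turn. To build $J_l$, start from the empty set. Keep adding a vector $x\in\Omega$ that lies outside the span of all vectors chosen so far and strictly shrinks $\bigcap_{x'\in J_l}\mathcal Z_{x'}$. Stop when no such vector exists.

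Each $J_l$ has at most $k$ elements, and all chosen vectors are linearly independent. Let $F$ be their span. By the stopping rule,
$$\bigcap_{x\in J_l}\mathcal Z_x\ \subseteq\ \mathcal Z:=\bigcap_{x\in\Omega'}\mathcal Z_x,\qquad l=1,2,3 .$$

Let $\mathcal H_l=\operatorname{span}\{\xi\xi^\top:\xi\perp J_l\}$. Suppose that $\sum_j c_j\xi_j\xi_j^\top=0$ with all $\xi_j\perp J_l$. Then
$$\Gamma\Big(\sum_jc_j\mu(\xi_j)\Big)=\sum_jc_jG(\xi_j).$$
By (5), this matrix annihilates $W_x$ for every $x\in J_l$, so $\sum_jc_j\mu(\xi_j)\in\mathcal Z$. Hence $\xi\xi^\top\mapsto\mu(\xi)$ defines a linear map $Y_l:\mathcal H_l\to\mathbb R^k/\mathcal Z$.

Extend $J_1\cup J_2\cup J_3$ to a basis of $\mathbb R^d$, and let $f_1,\dots,f_d$ be the dual basis. The space $\mathcal H_l$ is spanned by those basis matrices $f_if_j^\top+f_jf_i^\top$ whose two indices avoid $J_l$. It follows that $\mathcal H_l\cap\mathcal H_{l'}$ is spanned by the $\xi\xi^\top$ with $\xi\perp J_l\cup J_{l'}$, so $Y_l$ and $Y_{l'}$ agree there.

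Two indices cannot meet three disjoint sets, so every basis matrix lies in some $\mathcal H_l$. The three maps thus have a common linear extension to $\mathbb S^d$. Lift it to a linear map $Y:\mathbb S^d\to\mathbb R^k$, and replace $\Phi$ by $\Phi+\Gamma Y$. This preserves a) and (4), and gives
$$\Phi(\xi\xi^\top)W_x=G(\xi)W_x\quad\text{for }x\in\Omega',\ \xi\perp J_l,\ l=1,2,3. \tag{6}$$

Fix $x\in\Omega'$ and repeat the basis argument with $x$ included in the basis. It shows that $\{H:Hx=0\}$ is spanned by the $\xi\xi^\top$ with $\xi\perp J_l\cup\{x\}$, $l=1,2,3$. By (5) and (6),
$$\Phi(H)W_x=0\quad\text{whenever }Hx=0. \tag{7}$$

iii) Let $x,x'\in\Omega'$, $v\in\operatorname{ran}W_x$ and $v'\in\operatorname{ran}W_{x'}$. By (7), the quadratic form $\xi\mapsto v^\top\Phi(\xi\xi^\top)v'$ vanishes on $x^\perp$ and on $x'^\perp$. We claim that it is a multiple of $(\xi^\top x)(\xi^\top x')$. This is immediate if $x\ne x'$.

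If $x=x'$, polarization lets us assume $v=v'$. The form is then $(\xi^\top x)(\xi^\top z)$ for some $z$. By (6) it is nonnegative on $J_l^\perp$, where $\xi^\top x$ is not identically zero. This forces $z\in\mathbb Rx+\operatorname{span}J_l$. Taking $l=1,2$ and using linear independence gives $z\in\mathbb Rx$, which proves the claim.

Choose $\xi_0\perp F$ with $\xi_0^\top x\ne0$ for all $x\in\Omega'$, and put $\omega_x(v)=G(\xi_0)^{1/2}v/(\xi_0^\top x)$. Evaluating the form at $\xi_0$ and using (6), we obtain
$$v^\top\Phi(H)v'=(x^\top Hx')\;\omega_x(v)^\top\omega_{x'}(v'). \tag{8}$$

Finally, compress to $\mathcal W=\sum_{x\in\Omega'}\operatorname{ran}W_x$, which preserves a) and gives b). For $v=\sum_xv_x$ with $v_x\in\operatorname{ran}W_x$, set $V_iv=\sum_xx_i\,\omega_x(v_x)$. By (8), the squared norm of this vector is $v^\top\Phi(e_ie_i^\top)v$, so it vanishes when $v=0$. Thus $V_i$ is well defined, and (8) gives c). ∎

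### B. Lossless tests

Given $r,c\ge1$, let $h=r+c$ and $d=5h$, and define
$$\mathcal S_A=\mathcal S\big([\,0_{r\times r}\ \ \mathbf 1_{r\times c}\ \ 0_{r\times4h}\,]\big).$$
This system has $r$ uncertain rows, $c$ uncertain columns and $n=5h+r<6h$ states.

**Theorem 2.** Let $0\le k<h$. Every lossless test for $\mathcal S_A$ with $k$ multipliers has size
$$N\ge h\,2^{h-k-1}.$$
For this system, (LMI-$k$) has size at most $14h\,2^{h-k-1}$.

*Proof.* The upper bound follows from Theorem 1, since $\hat n=2n+1<12h$.

For the lower bound, write $C_1=\operatorname{diag}(C,0)$ with $C\in\mathbb S^h$, and let $\beta=\mathbf 1^\top C\mathbf 1$. Take
$$\Omega=\{(\sigma,e_l):\ \sigma\in\{\pm1\}^h,\ 1\le l\le4h\}.$$
By Lemma 1, $x^\top Hx\ge\beta$ for $H\in K$ and $x\in\Omega$. Also, for every $p\in\mathbb R^h_{>0}$, the set $K$ contains all $H\succ H(p):=\operatorname{diag}(\Lambda(C,p),0)$.

Apply Proposition 2. For fixed $\sigma$, the $4h$ vectors $(\sigma,e_l)$ are linearly independent. At least $4h-3k\ge h$ of them therefore lie in $\Omega'$.

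We first bound the rank of $\Phi$ on diagonal matrices. By a), there are $\mu_p$ with $L_p:=L(H(p),\mu_p)\succeq0$. Since $C$ is symmetric, each $x\in\Omega$ satisfies
$$x^\top H(p)x=\sum_{i,j}C_{ij}\,p_j/p_i=\beta+O(\|p-\mathbf 1\|^2).$$
By b), $\operatorname{tr}\big(L_p\sum_xW_x\big)=O(\|p-\mathbf 1\|^2)$. Hence $L_p=O(\|p-\mathbf 1\|^2)$, and in particular $L_{\mathbf 1}=0$.

Put $p=\mathbf 1+\varepsilon u$, divide $L_p-L_{\mathbf 1}$ by $\varepsilon$, and let $\varepsilon\to0$. Since $\operatorname{ran}\Gamma$ is closed,
$$\varphi\big(Cu-u\circ C\mathbf 1\big)\in\operatorname{ran}\Gamma,\qquad\text{where }\varphi(g):=\Phi(\operatorname{diag}(g,0)),\quad g\in\mathbb R^h .$$
The map $u\mapsto u\circ C\mathbf 1-Cu$ is the Laplacian of the graph with weights $C_{ij}$. This graph is connected, because $C_{ij}=1$ for $i\le r<j$. The range of the Laplacian is thus $\mathbf 1^\perp$. It follows that $\varphi$ has rank at most $k+1$, so $\mathcal U=(\ker\varphi)^\perp$ has dimension at most $k+1$.

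Next we exhibit many independent vectors in $\mathcal W$. For $x\in\Omega'$ we have $\operatorname{tr}(W_xV_1^\top V_1)=x_1^2=1$. So there is $v_x\in\operatorname{ran}W_x$ whose vector $\omega_x$ from c) is nonzero. If $x,x'$ have sign parts $\sigma,\sigma'$, then
$$v_x^\top\varphi(g)v_{x'}=(\omega_x^\top\omega_{x'})\;g^\top(\sigma\circ\sigma').$$
Hence $\omega_x^\top\omega_{x'}\ne0$ implies $\sigma\circ\sigma'\in\mathcal U$. Taking $x=x'$ shows that $\mathbf 1\in\mathcal U$.

Choose $k+1$ coordinates such that no nonzero vector of $\mathcal U$ vanishes on all of them. Let $\Omega''$ consist of those $x\in\Omega'$ whose sign part equals 1 on these coordinates. Then $|\Omega''|\ge h\,2^{h-k-1}$.

If $x,x'\in\Omega''$ and $\omega_x^\top\omega_{x'}\neq0$, then $\sigma\circ\sigma'-\mathbf 1$ lies in $\mathcal U$ and vanishes on the chosen coordinates. Thus $\sigma=\sigma'$. The matrix
$$\big[v_x^\top\Phi(I)v_{x'}\big]_{x,x'\in\Omega''}=\big[(x\otimes\omega_x)^\top(x'\otimes\omega_{x'})\big]_{x,x'\in\Omega''}$$
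is therefore block diagonal, with one block for each $\sigma$. Each block is nonsingular, because the corresponding vectors $x$ are independent and $\omega_x\ne0$. The matrix has rank at most $N$, so $N\ge|\Omega''|$. ∎

**Remark 1.** On $\mathcal S_A$, a lossless test of size $O(h)$ needs $h-O(1)$ multipliers, and one of polynomial size needs $h-O(\log h)$. The case $k=0$ shows that no LMI in $(P,\lambda)$ alone improves on the reduced vertex test by more than a constant factor on this system. This includes LMIs that are not built from vertices.

Table I summarizes the comparison.

**Table I.** Lossless tests. Sizes omit the constraints common to all tests.

| Test | Multipliers | Size |
|---|---|---|
| (LMI-Vertex) [1] | $0$ | $\le\hat n\,2^{n(n+m)}$ |
| (LMI-I) [1] | $n\hat n$ | $\hat n(n+1)$ |
| (LMI-II) [1] | $n+\hat n$ | $n+2\hat n$ |
| (LMI-$h$) | $h\le2n+m$ | $\le\hat n+2h$ |
| (LMI-$k$) | $k<h$ | $\le(\hat n+2k)2^{h-k-1}$ |
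| Any test for $\mathcal S_A$ | $k<h$ | $\ge h\,2^{h-k-1}$ |

### C. Tests with loss

The proof of Theorem 2 relies on exact contact between $\mathcal R(1)$ and $\mathcal V(1)$, so it says nothing once a loss is allowed. For that case we use
$$\mathcal S_B=\mathcal S\big(d^{-2}\,\mathbf 1_{d\times d}\big),$$
which has $n=2d$ states and $h=n$.

**Theorem 3.** Let $\alpha\ge1$. Every test for $\mathcal S_B$ with loss at most $\alpha$, $k$ multipliers and size $N$ satisfies
$$\ln(4N)+2k\ln(15\alpha)\ \ge\ \frac{n}{96\,\alpha\ln(15\alpha)} .$$
In particular, $k+\ln(4N)\ge n/\big(192\,\alpha\ln^2(15\alpha)\big)$.

*Proof.* The bound is immediate if $\alpha>d$ or $3k\ge d$, so we assume neither holds. There are three steps: i) we normalize the problem; ii) we fix the multipliers by a volume argument; iii) we apply the trace inequality of the Appendix.

i) Here $C_\rho=I+\chi(\rho)\mathbf 1\mathbf 1^\top$ with $\chi(\rho)=2\rho/d^2+\rho^2/d^3$. Since $\alpha\le d$, we have $\chi(\alpha)/\chi(1)\le\kappa:=3\alpha/2$. Take $(H-I)/\chi(\alpha)$ as the new variable, and call it $H$ again. By Lemma 1:

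- $K$ contains every $H\succ\operatorname{diag}\big(\mathbf 1^\top p/p_i\big)$, for every $p>0$;
- $\sigma^\top H\sigma\ge d^2/\kappa$ for all $H\in K$ and $\sigma\in\{\pm1\}^d$.

Apply Proposition 2 to the sign vectors with $\sigma_1=1$. A proper subspace contains at most half of them, so at least half lie in $\Omega'$. Write $G_i=V_i^\top V_i$ and $G=\sum_iG_i$.

ii) Put $\delta=(10\kappa)^{-2}$ and $\ell=4d\ln(1/\delta)$. Let $\nu_1,\dots,\nu_d$ be independent, each distributed as the minimum of $1/4$ and a uniform variable on $[0,1/2]$. Then
$$\mathbb E\,\frac1{\nu_i+\delta}\le2\ln\Big(1+\frac1{4\delta}\Big)+2\le2\ln(1/\delta).$$
Call $\nu$ *good* if $\sum_i1/(\nu_i+\delta)\le\ell$. By Markov's inequality, this has probability at least $1/2$.

For good $\nu$, the choice $p_i=1/(\nu_i+\delta)$ shows that $\ell\operatorname{diag}(\nu_i+\delta)$ lies in the closure of $K$. By a), there is $M_\nu\in-L_0+\operatorname{ran}\Gamma$ with
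$$M_\nu\preceq\ell\sum_i(\nu_i+\delta)G_i .$$
All these matrices belong to the convex set
$$\mathcal M=\{M\in-L_0+\operatorname{ran}\Gamma:\ M\preceq\ell G\}.$$
This set has dimension at most $k$. It is compact, because $\operatorname{tr}\big(M\sum_\sigma W_\sigma\big)$ is constant on it.

For good $\nu$, every $M$ in $(1-\delta)M_\nu+\delta\mathcal M$ satisfies
$$M\preceq\ell\sum_i(\nu_i+2\delta)G_i. \tag{9}$$
This subset occupies at least a fraction $\delta^k$ of the volume of $\mathcal M$ in its affine hull. By Fubini's theorem, some fixed $M\in\mathcal M$ satisfies (9) with probability at least $\delta^k/2$.

Let $M_1=M/\ell-2\delta G$. Then
$$\mathbb P\Big(M_1\preceq\sum_i\nu_iG_i\Big)\ge\delta^k/2. \tag{10}$$
For $\sigma\in\Omega'$, equation (4) gives $\operatorname{tr}(W_\sigma G_i)=1$ and $\operatorname{tr}(W_\sigma M)\ge d^2/\kappa$. Since $32\ln(10\kappa)\le100\kappa$,
$$\operatorname{tr}(W_\sigma M_1)\ge\frac{d}{8\kappa\ln(10\kappa)}-\frac{d}{50\kappa^2}\ge\frac{d}{16\kappa\ln(10\kappa)}. \tag{11}$$

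iii) For $z=(z_1,\dots,z_d)\in(\mathbb R^N)^d$, define
$$Q(z)=\sup_{v\in\mathcal W}\Big(\tfrac12v^\top M_1v-\tfrac14\sum_i\|V_iv-z_i\|^2\Big).$$
We have $\nu_i\le1/4$ and $\frac12\|V_iv\|^2\le\|z_i\|^2+\|V_iv-z_i\|^2$. So on the event in (10), $Q(z)\le\sum_i\nu_i\|z_i\|^2$ for all $z$. In particular, $Q$ is finite and is therefore a quadratic form.

Let $Q[\sigma]\in\mathbb S^N$ be the matrix of $\omega\mapsto Q(\sigma_1\omega,\dots,\sigma_d\omega)$. Lemma 4 in the Appendix gives, for uniformly random signs,
$$\mathbb E_\sigma\operatorname{tr}e^{Q[\sigma]}\le2N\delta^{-k}. \tag{12}$$

For $\sigma\in\Omega'$, write $W_\sigma=\sum_jv_jv_j^\top$, and let $\omega_j$ be the vectors given by c). Then $\sum_j\|\omega_j\|^2=\operatorname{tr}(W_\sigma G_1)=1$. Taking $v=v_j$ in the supremum gives $\omega_j^\top Q[\sigma]\omega_j\ge\frac12v_j^\top M_1v_j$. By (11),
$$\lambda_{\max}(Q[\sigma])\ge\frac{d}{32\kappa\ln(10\kappa)}=\frac{n}{96\alpha\ln(15\alpha)} .$$
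Since $Q[-\sigma]=Q[\sigma]$, this holds for at least half of all sign vectors. Substituting in (12) and taking logarithms completes the proof. ∎

**Remark 2.** Proposition 1 applies to $\mathcal S_B$. For every $\alpha\ge1$, part b) gives a test with $k+\ln N=O(n/\alpha+\ln n)$. For $\alpha\le n$, part a) gives a test with $k=0$ and $\ln N=O\big((n/\alpha)\ln(2\alpha)+\ln n\big)$. Theorem 3 is thus sharp at both ends, up to a factor $O(\ln^2(15\alpha))$ and an additive $O(\ln n)$. It also shows that, for fixed $0<\varepsilon<1$, a test for $\mathcal S_B$ with $k+\ln N\le n^{1-\varepsilon}$ has loss $\Omega(n^\varepsilon/\ln^2n)$.

## V. Examples

### A. Inverted pendulum

The pendulum example of [1] has $n=2$, $m=1$ and two hidden layers of 32 neurons. With $n_\phi=64$, (LMI-I) has 136 multipliers and (LMI-II) has 70. By Theorem 1, (LMI-$h$) accepts every certificate that they accept and uses at most five.

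### B. Cancellation in the output layer

The inclusion $\mathcal R(1)\subseteq\mathcal K$ in Theorem 1 can be far from an equality. Let $g>0$, and consider the scalar system
$$x(t+1)=x(t)+(1+\Delta)u(t),\qquad|\Delta|\le\rho,\qquad u=-(g+1)w_1+gw_2 ,$$
where $w_1=w_2=\tanh x$. With the local sector $[\alpha_0,1]$, the matrix $X(\lambda)$ is the form $2\sum_i\lambda_i(x-w_i)(w_i-\alpha_0x)$.

At $\eta=(1,1,1,1)$, condition (2) gives
$$0>-2P+P^2/S+\rho^2S(2g+1)^2\ge-2P+2\rho P(2g+1).$$
The three relaxations of [1] are therefore infeasible for $\rho\ge1/(2g+1)$, however narrow the sector is.

Now fix any $\rho<1$. Take $P=1$, $S=s>1$ and $T'=\operatorname{diag}(\varepsilon,t)$, with $\varepsilon>0$ and $\rho^2s<t<1-\varepsilon$. On the subspace $w_1=w_2=x$, the form in (3) is
$$-(1-t-\varepsilon)x^2-(1-1/s)y^2 .$$
For $\alpha_0=1$, Finsler's lemma then gives (3) for large $\lambda_1=\lambda_2$. By continuity, (3) persists for $\alpha_0$ close to 1. So (LMI-$h$), written for the radii $\rho E$, is feasible with two multipliers on a narrow enough sector. The ratio of the certified radii is unbounded as $g\to\infty$.

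## VI. Conclusion

We determined the worst-case trade-off between multipliers and size for sound LMIs that retain the certificates of Zhang and Xu. One multiplier for each uncertain row and column suffices at small size. On an explicit system, each multiplier removed doubles the necessary size, up to an overall constant factor. Allowing a constant loss in the radii does not remove the need for linearly many multipliers at subexponential size.

Two questions remain open. One is the factor $\ln^2(15\alpha)$ between Theorem 3 and Proposition 1. The other is whether the exact exponent of Theorem 2 also holds when every entry of the plant is uncertain, since $\mathcal S_A$ has states that carry no uncertainty.

## Appendix

Bounding a trace exponential one random variable at a time is the matrix Laplace transform method [14]. The usual estimates need two-sided control of the coefficients, whereas the form $Q$ in Theorem 3 is bounded only from above. The next lemma handles this case by counting eigenvalues along a pencil, an idea suggested by the integral formula of [15].

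**Lemma 3.** Let $q$ be a quadratic form on $\mathbb R^N\times\mathbb R^N$, and let $q_\pm\in\mathbb S^N$ be the matrices of $\omega\mapsto q(\omega,\pm\omega)$. Suppose that $A_t\in\mathbb S^N$ is measurable in $t>0$ and that
$$q(\omega,z)\le\omega^\top A_t\omega+t\|z\|^2\quad\text{for all }\omega,z,t .$$
Then
$$\tfrac12\big(\operatorname{tr}e^{q_+}+\operatorname{tr}e^{q_-}\big)\le\int_0^\infty e^{-t}\operatorname{tr}e^{A_t}\,dt .$$

*Proof.* Let $n_+(M)$ be the number of positive eigenvalues of $M$, and let $\operatorname{tr}_+M$ be their sum. For $s\in\mathbb R$, let $M_s\in\mathbb S^{2N}$ be the matrix of $q(\omega,z)-s\|\omega\|^2$.

The form of $M_s-tI$ is at most $\omega^\top(A_t-(s+t)I)\omega$. Therefore
$$\operatorname{tr}_+M_s=\int_0^\infty n_+(M_s-tI)\,dt\le\int_0^\infty n_+\big(A_t-(s+t)I\big)\,dt .$$

The subspaces $z=\omega$ and $z=-\omega$ are orthogonal complements. The compressions of $M_s$ to them are $(q_\pm-sI)/2$. Since $\operatorname{tr}_+M=\max\{\operatorname{tr}(M\Pi):0\preceq\Pi\preceq I\}$,
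$$\operatorname{tr}_+M_s\ge\tfrac12\operatorname{tr}_+(q_+-sI)+\tfrac12\operatorname{tr}_+(q_--sI).$$

Combine the two inequalities, multiply by $e^s$, and integrate over $s\in\mathbb R$. The claim follows by applying
$$\int_{-\infty}^{\theta}e^s(\theta-s)\,ds=e^\theta,\qquad\int_{-\infty}^{\theta-t}e^s\,ds=e^{\theta-t}$$
to each eigenvalue $\theta$. ∎

**Lemma 4.** Let $\nu_1,\dots,\nu_d$ be independent, each distributed as the minimum of $1/4$ and a uniform variable on $[0,1/2]$. For a quadratic form $Q$ on $(\mathbb R^N)^d$, let $Q[\sigma]$ be the matrix of $\omega\mapsto Q(\sigma_1\omega,\dots,\sigma_d\omega)$, and define
$$\gamma(Q)=\mathbb P\Big(Q(z)\le\sum_i\nu_i\|z_i\|^2\text{ for all }z\Big),\qquad\Psi(Q)=\mathbb E_\sigma\operatorname{tr}e^{Q[\sigma]},$$
where $\sigma$ is uniform on $\{\pm1\}^d$. Then $\gamma(Q)\Psi(Q)\le N$.

*Proof.* We use induction on $d$. For $d=0$, the matrix $Q[\sigma]$ is zero, so $\gamma=1$ and $\Psi=N$.

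Let $d\ge1$, and assume $\gamma(Q)>0$. For $t\ge0$, let $g(t)$ be the probability that
$$Q(z)\le\sum_{i<d}\nu_i\|z_i\|^2+t\|z_d\|^2\quad\text{for all }z .$$
The function $g$ is nondecreasing, and $\gamma(Q)=\mathbb E\,g(\nu_d)$. In particular, $g(1/4)>0$.

Whenever $g(t)>0$, the function
$$Q_t(z_1,\dots,z_{d-1})=\sup_{z_d}\big(Q(z)-t\|z_d\|^2\big)$$
is a finite quadratic form with $\gamma(Q_t)=g(t)$. By induction, $\Psi(Q_t)\le N/g(t)$.

Put
$$f(t)=\min\{1,g(t)/g(1/4)\},\qquad \theta=\int_0^\infty(1-f)\,dt,\qquad t_0=\inf\{t\ge0:f(t)\ge1/2\}.$$
The distribution of $\nu_d$ gives $\gamma(Q)=g(1/4)(1-2\theta)$. Also $t_0\le2\int_0^{t_0}(1-f)\,dt$.

For fixed $\sigma_1,\dots,\sigma_{d-1}$, apply Lemma 3 to
$$q(\omega,z)=Q(\sigma_1\omega,\dots,\sigma_{d-1}\omega,z)-t_0\|z\|^2,\qquad A_t=Q_{t_0+t}[\sigma_1,\dots,\sigma_{d-1}].$$
Then average over these signs. Since $1/f\le1+2(1-f)$ for $f\in[1/2,1]$,
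$$\Psi(Q)\le e^{t_0}\int_0^\infty\frac{Ne^{-t}}{g(t_0+t)}\,dt\le\frac{Ne^{t_0}}{g(1/4)}\Big(1+2\int_{t_0}^\infty(1-f)\,dt\Big)\le\frac{Ne^{2\theta}}{g(1/4)} .$$
Hence $\gamma(Q)\Psi(Q)\le N(1-2\theta)e^{2\theta}\le N$. ∎
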